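# Resonance and Exact Minimax Exponents for the Autoregressive Error Parameters in Multivariate Functional Nonparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regression of an $\mathbb R^d$-valued response on a functional variable, when the errors form a first-order vector autoregression independent of the curves and the regression function is only bounded and measurable. We find the local minimax exponent for estimating the error parameters in three settings: curves driven by a reversible Markov chain with spectrum in a given multiplicatively closed set, geometrically $\alpha$-mixing curves, and any fixed stable Gaussian functional autoregression with real essential spectrum. Each setting defines a compact subset $S$ of the unit disc. The exponent is $\omega/2$, where $\omega$ is the smallest probability that a planar Brownian motion, started at an eigenvalue of the autoregression matrix, reaches the unit circle before $S$. The lower bounds are for Gaussian errors, and in the first two settings they persist for Hölder regression functions. Independent errors thus allow no polynomial rate, whereas autocorrelated errors allow one exactly when the eigenvalues avoid $S$. For a chain whose spectrum lies in the open disc and avoids these eigenvalues, we give an estimator that needs no knowledge of the law of the curves. It attains the exponent associated with that spectrum if the chain is reversible, and the exponent $1/2$ if the spectrum is countable.

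*Keywords:* Autoregressive process, Functional data, Harmonic measure, Minimax rate, Pre-whitening

## 1. Introduction

Nonparametric regression on a functional variable is well developed for independent curves (Ferraty and Vieu, 2006) and for mixing ones (Masry, 2005). Its main limitation is the rate of convergence. In infinite dimension, small ball probabilities decay faster than any power of the radius, and the regression function is typically estimated at a logarithmic rate (Mas, 2012).

Dabo-Niang, Guillas and Ternynck (2016) asked what can be gained from serial correlation of the errors in this setting. Their model is
$$\mathbf Y_t=\mathbf m(X_t)+\mathbf u_t,\qquad \mathbf u_t=\Pi\mathbf u_{t-1}+\mathbf e_t,\qquad t=1,\dots,T, \tag{1}$$
with $\mathbf Y_t\in\mathbb R^d$ and $X_t$ in a semi-metric space. Following Xiao et al. (2003), they estimate $\Pi$ from kernel residuals, pre-whiten the response and smooth again. In simulations this lowers the mean squared error by up to about a quarter.

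Residuals, however, inherit the error of the preliminary fit. The theory of that paper controls this error through the conditions $Th_0^{2\beta}\to0$ and $\log T/(T^{1/2}\phi(h_0))\to0$, where $h_0$ is the bandwidth, $\beta$ the Hölder exponent and $\phi$ the small ball function. These conditions force $\phi(h_0)/h_0^\beta\to\infty$, which excludes small ball probabilities of infinite-dimensional type. Other estimators of autoregressive errors also rely on the regularity of the mean (Hall and Van Keilegom, 2003; Khismatullina and Vogt, 2020). For independent errors this reliance cannot be avoided: the optimal rate for the error variance deteriorates as the ratio of smoothness to dimension falls (Wang et al., 2008; Robins et al., 2009; Shen et al., 2020).

In this paper we determine how well $\Pi$ and $\Gamma=\mathrm{Var}(\mathbf u_t)$ can be estimated with no smoothness assumption on $\mathbf m$. These matrices give the pre-whitening filter, the slope of a semi-functional partial linear model, and the actual loss of any proposed regression function. For them, autocorrelation changes the rate itself, from slower than every power of $T$ to as fast as $T^{-1/2+o(1)}$. The obstacle is a resonance between the errors and the curves, and the exact exponent is a harmonic measure.

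For independent curves, (1) is an autoregression observed in white noise, and the use of higher lags is classical (Walker, 1960). For dependent curves, $\mathbf m(X_t)$ has an unknown autocovariance at every lag. Our estimators remove it with filtered instruments, an idea from system identification (Söderström and Stoica, 1983). The lower bounds combine the duality of Donoho (1994) with the device of making a random regression function look like noise (Wang et al., 2008).

Harmonic measure is known to govern the stability of analytic continuation (Trefethen, 2020). Exponents of complex-analytic origin appear in other statistical problems in Polyanskiy and Wu (2019) and Lu (2026). Our adaptive estimator uses the moment representation of reversible autocovariances, as in Berg and Song (2023), and nonnegative annihilating polynomials, as in de Castro and Gamboa (2012). We know of no earlier determination of the exponents below.

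Section 2 presents the estimators, the assumptions and the two theorems. Section 3 gives examples and applications, and Section 4 concludes. All proofs are in the Appendix.

## 2. Assumptions and main results

The parameter of interest is $\theta=(\Pi,\Gamma)$. It ranges over the open set where $\Gamma$ and $\Sigma=\Gamma-\Pi\Gamma\Pi'$ are positive definite. The eigenvalues of $\Pi$ then lie in the open unit disc $\mathbb D$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\theta\|=\|\Pi\|+\|\Gamma\|$. A prime denotes transposition without conjugation.

When the errors are independent of the curves, the autocovariance of the response is
$$G(k)=\mathrm{Cov}(\mathbf Y_{t+k},\mathbf Y_t)=\Pi^k\Gamma+G_m(k),\qquad k\ge0,$$
where $G_m$ is the autocovariance of $\mathbf m(X_t)$. We estimate $G(k)$ by
$$\widehat G(k)=\frac1{T-k}\sum_{t=1}^{T-k}\mathbf Y_{t+k}\mathbf Y_t'-\overline{\mathbf Y}\,\overline{\mathbf Y}'. \tag{2}$$
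For a polynomial $f(z)=\sum f_kz^k$, put $G[f]=\sum f_kG(k)$, and similarly for other sequences. The norms $\|f\|_1$ and $\|f\|_2$ are those of the coefficients.

Since $G[h]=h(\Pi)\Gamma+G_m[h]$, a filter $h$ that makes $G_m[h]$ and $G_m[zh]$ small leads to the estimator $\widetilde\theta$ given by
$$\widetilde\Pi=\widehat G[zh]\,\widehat G[h]^{-1},\qquad \widetilde\Gamma=h(\widetilde\Pi)^{-1}\widehat G[h]. \tag{3}$$
It is set to zero if an inverse does not exist.

Choosing $h$ requires some knowledge of the dynamics of the curves. The following procedure does not. Let $K=\lceil\log^2T\rceil$ and $\eta=T^{-1/2}\log^3T$.

1. Take nested finite partitions $\mathcal P_T$ of the space of curves, with at most $\sqrt T$ cells, that together generate the Borel $\sigma$-field. Subtract from each $\mathbf Y_t$ the average response in its cell. Let $\check\theta$ consist of the Yule–Walker matrix and the covariance matrix of these residuals.

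2. Consider triples $(\Pi_*,\Gamma_*,p)$, where $p$ is a real polynomial with $\deg p\le K$, $\|p\|_1\le1$ and $p(\Pi_*)$ invertible. Call a triple *admissible* if
$$\Big\|\widehat G[z^kp]-\Pi_*^k\,p(\Pi_*)\Gamma_*-\int\lambda^k\,d\nu(\lambda)\Big\|<2\eta,\qquad 0\le k\le K, \tag{4}$$
for some finite measure $\nu$ with values in the positive semidefinite matrices. The support of $\nu$ must lie in $[-1,1]$, at distance more than $1/\log T$ from the eigenvalues of $\Pi_*$.

3. Select an admissible triple that minimizes, to within $1/T$, the cost
$$\|(\Pi_*,\Gamma_*)-\check\theta\|+\frac{\log^+\|p(\Pi_*)^{-1}\|}{\log T}.$$
Its first two entries form $\widehat\theta$. If no triple is admissible, put $\widehat\theta=\check\theta$.

Because (4) is strict, the search can be limited to a fixed countable set, so $\widehat\theta$ can be chosen measurable.

We say that the curves are *driven by* a stationary Markov chain $(W_t)$ if $X_t=\pi(W_t)$ for a measurable map $\pi$. The *spectrum of the chain* is that of its transition operator $P$ on $L^2_0$, the space of centered square-integrable functions. Our assumptions are as follows.

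**H1** *(Errors)* The process $(\mathbf u_t)$ is stationary and independent of $(X_t)$. Moreover $\mathbf e_t=\Sigma^{1/2}\boldsymbol\varepsilon_t$, where the $\boldsymbol\varepsilon_t$ are i.i.d. from a fixed law with mean zero, identity covariance and finite fourth moment.

**H2** *(Regression function)* The function $\mathbf m$ is Borel on a separable semi-metric space $(\mathcal C,d_{\mathcal C})$, and $|\mathbf m|\le1$. The space has infinite dimension: for each $q$ and all small enough $s$, it contains at least $s^{-q}$ points at mutual distance at least $s$.

**H3** *(Curves)* One of the following holds. Each case defines a compact set $S\subset\mathbb D$.

(1) The curves are driven by a reversible chain with spectrum in $S$, where $S\subset(-1,1)$ is a given nonempty compact set, closed under multiplication.

(2) The curves are stationary and $\alpha$-mixing with $\alpha(k)\le r^k$, for a given $r\in(0,1)$. Here $S=\{z:|z|\le r\}$.

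(3) The space $\mathcal C$ is a Banach space, and $X_{t+1}=RX_t+\zeta_{t+1}$ is a stationary centered Gaussian autoregression (Bosq, 2000), with $R$ bounded and i.i.d. innovations independent of the past. Let $H$ be the closure of the continuous linear functionals in $L^2$ of the law of $X_0$. Let $A$ be the contraction of $H$ extending $\xi\mapsto\xi\circ R$. We assume that $\dim H=\infty$, that $A$ has spectral radius less than one, and that its essential spectrum $E$ is real. Here $S$ is the closure of the set of finite products of points of $E$.

**Remark 1.**

- *The bound $1$ in **H2** is a normalization. The dimension condition holds for every infinite-dimensional convex subset of a normed space, and is used only for lower bounds.*
- *Cases (1) and (2) of **H3** describe classes of unknown laws. Case (3) describes a single law, which the estimator may use.*
- *In all three cases, $0\in S$.*

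For $z\in\mathbb D\setminus S$, let $\omega_S(z)$ be the probability that a planar Brownian motion started at $z$ reaches the unit circle before $S$. This is the harmonic measure of the circle. Put $\omega_S=0$ on $S$, and
$$\omega_S(\Pi)=\min\{\omega_S(\rho):\rho\text{ is an eigenvalue of }\Pi\}.$$
Under **H3**, $\omega_S(\Pi)=0$ exactly when $\Pi$ has an eigenvalue in $S$. We call this situation *resonance*.

In the first theorem, suprema run over $\theta$ in a set $\Theta$, over all $\mathbf m$ in **H2** and, in cases (1) and (2), over all laws of the curves in the class.

**Theorem 1.** *Assume **H1**–**H3**. Fix $\theta_0=(\Pi_0,\Gamma_0)$ and $\epsilon>0$, and let $\omega=\omega_S(\Pi_0)$.*

*(i) There are a neighborhood $\Theta$ of $\theta_0$ and an estimator $\widetilde\theta$ such that*
$$\sup\mathbb P\big(\|\widetilde\theta-\theta\|>T^{-\omega/2+\epsilon}\big)\to0 .$$

*(ii) If the errors are Gaussian, then for every neighborhood $\Theta$ of $\theta_0$,*
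$$\liminf_{T\to\infty}\ \inf_{\Gamma_T}\ \sup\mathbb P\big(\|\Gamma_T-\Gamma\|>T^{-\omega/2-\epsilon}\big)\ge\tfrac12 .$$
*The infimum is over all estimators based on $(X_t,\mathbf Y_t)_{t\le T}$, and the bound holds even if $\Pi=\Pi_0$ is known. If $\omega>0$ and $\Pi_0\Gamma_0$ is symmetric, as it always is for $d=1$, the same bound holds for estimating $\Pi$.*

*(iii) In cases (1) and (2), part (ii) remains true if $\mathbf m$ must also satisfy $|\mathbf m(x)-\mathbf m(y)|\le d_{\mathcal C}(x,y)^\beta$, for any fixed $\beta\in(0,1]$.*

The second theorem concerns the procedure in Steps 1–3, which uses neither $S$ nor $\epsilon$.

**Theorem 2.** *Assume **H1** and **H2**. Let the curves be driven by a chain that satisfies one of the following conditions:*

*(a) it is reversible, with spectrum in a nonempty compact set $S\subset(-1,1)$;*

*(b) its spectrum $S$ is a countable subset of $\mathbb D$.*

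*Suppose that $\Pi_0$ has no eigenvalue in $S$, and let $\omega=\omega_S(\Pi_0)$, which equals $1$ in case (b). For every $\epsilon>0$ there are $\delta>0$ and a neighborhood $\Theta$ of $\theta_0$ such that*
$$\sup_{\theta\in\Theta,\ \mathbf m}\mathbb P\big(\|\widehat\theta-\theta\|>T^{-\omega/2+\epsilon},\ \|\check\theta-\theta\|\le\delta\big)\to0 .$$
*In case (a), the convergence is also uniform over the chains. Moreover, for each fixed law of the curves and each fixed $\mathbf m$, under $\theta_0$,*
$$\|\widehat\theta-\theta_0\|=O_p(T^{-\omega/2+\epsilon})\qquad\text{for every }\epsilon>0 .$$

**Remark 2.** *Independent errors have $\Pi=0$, so under **H3** they are always resonant. Condition (b) holds for any $\alpha$-mixing chain such that some pair $(W_0,W_k)$ has a square-integrable density with respect to the product of its marginals. Indeed, $P^k$ is then compact, and mixing excludes eigenvalues of modulus one. For such curves, $\widehat\theta$ is nearly root-$T$ consistent for Lebesgue-almost every $\Pi$, with no condition on smoothness or on small balls.*

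## 3. Illustrations

### 3.1. Examples

We compute the exponent for three processes satisfying **H3**(3).

*Segmented curves.* Cut a stationary Ornstein–Uhlenbeck process into consecutive days. Then $A$ has rank one and $S=\{0\}$. The exponent is $1/2$ whenever $\Pi$ is invertible.

*Separable curves.* Let $X_{t+1}=rX_t+\zeta_{t+1}$. Then $S=\{0,r,r^2,\dots\}$. The exponent is $1/2$ when the eigenvalues avoid this set, even if the errors are less persistent than the curves. It is $0$ otherwise.

*Concurrent curves.* Let $X_{t+1}(w)=g(w)X_t(w)+\zeta_{t+1}(w)$ on $[0,1]$. Take Brownian innovations and a $C^1$ function $g$ with range $[0,r]$, where $0<r<1$. Multiplication by $g$ has spectrum $[0,r]$ on the Cameron–Martin space of Brownian motion, and $A$ is similar to the adjoint of this operator. Hence $E=S=[0,r]$. For $r<\rho<1$,
$$\omega_S(\rho)=\frac{I(\rho)}{I(1)},\qquad I(z)=\int_r^z\frac{dx}{\sqrt{x(x-r)(1-rx)}} .$$
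Indeed, $\mathrm{Re}\,I$ is harmonic in $\mathbb D\setminus S$, vanishes on $S$ and is constant on the circle.

Table 1: The exponent $\omega/2$, to two decimals, for $d=1$, $\Pi=\rho$ and $r=1/2$.

| $\rho$ | 0 | 0.25 | 0.4 | 0.6 | 0.9 |
|---|---|---|---|---|---|
| Segmented | 0 | 0.50 | 0.50 | 0.50 | 0.50 |
| Separable | 0 | 0 | 0.50 | 0.50 | 0.50 |
| Concurrent | 0 | 0 | 0 | 0.23 | 0.45 |
| $\alpha$-mixing class | 0 | 0 | 0 | 0.13 | 0.42 |

### 3.2. Two applications

Consider a semi-functional partial linear model, of the kind studied by Aneiros-Pérez and Vieu (2008) and Dabo-Niang and Guillas (2010):
$$Z_t=\mathbf a'\mathbf U_t+g_1(X_t)+w_t,\qquad \mathbf U_t=\mathbf g_2(X_t)+\mathbf v_t,\qquad \mathbb E(w_t\mathbf v_t)=0 .$$
Suppose that $g_1$ and $\mathbf g_2$ are bounded and that $(w_t,\mathbf v_t)$ satisfies **H1**. Then $(Z_t,\mathbf U_t)$ follows (1), with the same autoregressive eigenvalues, and $\mathbf a=\Gamma_{22}^{-1}\Gamma_{21}$. All the upper bounds therefore apply to the slope $\mathbf a$.

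When $\Pi_0=\rho I$, so do the lower bounds. Their proof perturbs $\Gamma$ in the direction $vv'$, where $v=(v_1,v_2)$ may then be any nonzero real vector. The derivative of $\mathbf a$ in that direction is $\Gamma_{22}^{-1}v_2(v_1-v_2'\mathbf a)$, which is nonzero for suitable $v$.

For the second application, let $\mathbf g$ be a fixed bounded function, such as a kernel estimate computed from an independent sample. Then
$$\mathbb E|\mathbf g(X_t)-\mathbf m(X_t)|^2=\mathbb E|\mathbf Y_t-\mathbf g(X_t)|^2-\mathrm{tr}\,\Gamma .$$
The first term on the right is estimated at rate $T^{-1/2}$ by its sample mean. Away from resonance, the true loss of $\mathbf g$ can thus be estimated to within $T^{-\omega/2+\epsilon}$. This loss includes the bias caused by a poorly chosen semi-metric.

## 4. Conclusion

In functional regression, autocorrelated errors can be separated from a regression function that cannot itself be estimated at a polynomial rate. In the three settings considered, this is possible at a polynomial rate exactly when there is no resonance, and a harmonic measure gives the optimal exponent.

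The results rely on the errors being a first-order autoregression independent of the curves. They identify exponents, and leave subpolynomial factors open. We have not determined the exponent for Hölder functions under a fixed Gaussian law, nor for general non-real essential spectra. The estimator (3) is explicit, but the numerical solution of Step 3 remains to be studied.

## 5. Appendix: Proofs of Theorems

Constants $C$ may change from line to line. They do not depend on $T$ or on the quantities over which suprema are taken. We write $\ell_T$ for any factor bounded by $C(\log T)^C$. Throughout, $T$ is large and, without loss of generality, $\epsilon<1$.

**Lemma 1.** *Let $S\subset\mathbb D$ be nonempty, compact and symmetric about the real axis. Suppose that $\Pi_0$ has no eigenvalue in $S$, and let $\omega=\omega_S(\Pi_0)$. There are a real polynomial $b$, a number $c>0$, and a union $D\subset\mathbb D\setminus S$ of disjoint closed discs centered at the eigenvalues of $\Pi_0$, such that*
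$$|b|\le1\text{ on }\overline{\mathbb D},\qquad |b|<e^{-c}\text{ on }S,\qquad |b|>e^{-c(1-\omega+\epsilon)}\text{ on }D .$$

*Proof.* Let $F$ be the set of eigenvalues, and let $S^s$ be the closed $s$-neighborhood of $S$. A Brownian path stopped on the circle is compact, so if it misses $S$, it misses some $S^s$. We may therefore fix $s$ so that $S^s\subset\mathbb D\setminus F$ and $\psi=1-\omega_{S^s}\le1-\omega+\epsilon/3$ on $F$.

The function $\psi$ is superharmonic, equals $1$ on $S^s$, is harmonic off $\partial S^s$, and tends to zero on the circle. By the Riesz decomposition (Ransford, 1995),
$$\psi(z)=-\int\log\Big|\frac{z-x}{1-\bar xz}\Big|\,d\mu(x)$$
for a finite positive measure $\mu$ on $\partial S^s$.

Approximate $\mu$ weakly by measures $n^{-1}\sum_i\delta_{x_i}$ on $\partial S^s$, and let $B_n$ be the Blaschke product with zeros $x_i$. Since $S\cup F$ is at positive distance from $\partial S^s$, we have $-n^{-1}\log|B_n|\to\psi$ uniformly on $S\cup F$.

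The function $B_n(z)\overline{B_n(\bar z)}$ has real Taylor coefficients. For large $n$, it satisfies the three inequalities with $c=2n(1-\epsilon/5)$ and with $F$ in place of $D$. The strict inequalities persist for a long Taylor polynomial divided by its maximum modulus on $\overline{\mathbb D}$. They extend to small discs around $F$ by continuity. ∎

The *filter of Lemma 1* is $h=b^{2n}$, with $n=\lceil\log T/(4c)\rceil$. Since $\|h\|_2\le1$, it satisfies
$$h\ge0\text{ on }\mathbb R,\quad \deg h\le C\log T,\quad \|h\|_1\le C\sqrt{\log T},\quad \sup_D|1/h|\le CT^{(1-\omega+\epsilon)/2}. \tag{5}$$
If an operator $Q$ has its spectrum in $O=\{|b|<e^{-c}\}$, the spectral radius formula applied to $b(Q)$ gives
$$\|h(Q)\|\le C_QT^{-1/2}, \tag{6}$$
with $C_Q=1$ when $Q$ is self-adjoint.

For curves driven by a chain, $G_m(k)_{ij}=\langle P^km_i^\circ,m_j^\circ\rangle$, where $\mathbf m^\circ$ is $\mathbf m\circ\pi$ minus its mean. If the spectrum lies in $S$, then (6) and $\|P\|\le1$ yield
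$$\|G_m[hf]\|\le CT^{-1/2}\|f\|_1\qquad\text{for every polynomial }f. \tag{7}$$

**Lemma 2.** *Let $D\subset\mathbb D$ be a union of disjoint closed discs centered at the eigenvalues of $\Pi_0$. There is a neighborhood $\mathcal V$ of $\Pi_0$ with the following property. Let $\Pi_1,\Pi_2\in\mathcal V$, let $h$ be a polynomial with $|1/h|\le M$ on $D$, and let $B_1,B_2$ be matrices with $B_2$ invertible. Then $\|h(\Pi_i)^{-1}\|\le CM$. If moreover*
$$\|\Pi_1^jh(\Pi_1)B_1-\Pi_2^jh(\Pi_2)B_2\|\le e,\qquad j=0,1,$$
*then*
$$\|\Pi_1-\Pi_2\|+\|B_1-B_2\|\le CMe\,(1+\|B_2\|)(1+\|B_2^{-1}\|).$$

*Proof.* Choose $\mathcal V$ so that its matrices have their eigenvalues inside $D$ and have uniformly bounded resolvents on $\partial D$. Cauchy's formula gives the first claim.

Let $R_0,R_1$ be the two differences in the hypothesis, and put $N=(\Pi_1-\Pi_2)h(\Pi_2)$. Then $NB_2=R_1-\Pi_1R_0$, so $\|N\|\le Ce\|B_2^{-1}\|$. This bounds $\Pi_1-\Pi_2=Nh(\Pi_2)^{-1}$. By the resolvent identity,
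$$h(\Pi_1)^{-1}h(\Pi_2)-I=\frac1{2\pi i}\oint_{\partial D}\frac{(z-\Pi_1)^{-1}N(z-\Pi_2)^{-1}}{h(z)}\,dz,$$
which has norm at most $CM\|N\|$. It remains to write
$$B_1-B_2=h(\Pi_1)^{-1}R_0+\big(h(\Pi_1)^{-1}h(\Pi_2)-I\big)B_2.\qquad∎$$

**Lemma 3.** *Under the assumptions of either theorem, the event*
$$\mathcal E=\Big\{\max_{k\le2K}\|\widehat G(k)-G(k)\|\le\eta\Big\}$$
*has probability tending to one, uniformly for $\theta$ near $\theta_0$ and over the classes concerned. Under **H3**(3), this remains true if the products $\mathbf Y_{t+k}\mathbf Y_t'$ in $\widehat G$ and $G$ are multiplied by weights $L_k(X_t,X_{t+k})$ with $\sup_k\mathbb EL_k^2<\infty$.*

*Proof.* Each entry of a summand in (2) is a sum of four terms $\phi_t\psi_t$. Here $\phi_t$ is a function of $(X_t,X_{t+k})$, and $\psi_t$ is a product of at most two error coordinates. By independence,
$$\mathrm{Cov}(\phi_0\psi_0,\phi_l\psi_l)=\mathrm{Cov}(\phi_0,\phi_l)\,\mathbb E(\psi_0\psi_l)+(\mathbb E\phi_0)^2\,\mathrm{Cov}(\psi_0,\psi_l).$$

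The errors form a linear process with geometrically decaying coefficients and finite fourth moments. Hence $\sum_l|\mathrm{Cov}(\psi_0,\psi_l)|\le C$. For $l>k$, the quantity $|\mathrm{Cov}(\phi_0,\phi_l)|$ is at most $C\alpha(l-k)$ in the mixing case, and at most $C\|P^{l-k}\|$ in the Markov cases. Both bounds decay geometrically; under **H3**(3), $\|P^l\|=\|A^l\|$.

Each average therefore has variance at most $C(k+1)/T$, and $\overline{\mathbf Y}$ has variance at most $C/T$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le CK^2/(T\eta^2)\to0$. ∎

### 5.1. Proof of Theorem 1(i)

If $\omega=0$, the constant estimator $\theta_0$ suffices. Otherwise we may assume $\epsilon<\omega$. It is enough to find a filter satisfying the last bound in (5) such that, with probability tending to one,
$$\|\Delta_j\|\le\ell_TT^{-1/2},\qquad \Delta_j=\widehat G[z^jh]-\Pi^jh(\Pi)\Gamma,\quad j=0,1. \tag{8}$$

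To see this, put $M=CT^{(1-\omega+\epsilon)/2}$. We have $\widehat G[h]=h(\Pi)(\Gamma+h(\Pi)^{-1}\Delta_0)$ and $M\|\Delta_0\|\to0$, so $\|\widehat G[h]^{-1}\|\le CM$. Hence
$$\widetilde\Pi-\Pi=(\Delta_1-\Pi\Delta_0)\widehat G[h]^{-1}\to0,$$
and $\widetilde\Pi\in\mathcal V$ if $\Theta$ is small. By (3), $\widetilde\Pi^jh(\widetilde\Pi)\widetilde\Gamma=\widehat G[z^jh]$ for $j=0,1$. Lemma 2 with $(\Pi_2,B_2)=(\Pi,\Gamma)$ now gives $\|\widetilde\theta-\theta\|\le\ell_TT^{-\omega/2+\epsilon/2}$.

*Case (1).* The filter of Lemma 1 satisfies (8), by (5), (7) and Lemma 3.

*Case (2).* Take $h=z^n$ with $n=\lceil\log T/(2\log(1/r))\rceil$. Then $\|G_m[z^jh]\|\le Cr^n\le CT^{-1/2}$, so Lemma 3 gives (8). Outside $S$ we have $|z|=r^{1-\omega_S(z)}$. The last bound in (5) therefore holds on small discs around the eigenvalues.

*Case (3).* The spectrum of $P$ may be larger than $S$, because $A$ may have eigenvalues outside $E$. We remove their effect by reweighting.

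Let $b$, $h$ and $O$ come from Lemma 1. Let $E^s$ be the closed $s$-neighborhood of $E$ in $\mathbb C$, and put $\bar r=\max_{E^s}|z|$. A product of $j$ points of $E^s$ lies within $js\bar r^{\,j-1}$ of $S$. We can thus fix $s$ so that $\bar r<1$ and all such products lie in $O$.

Since $\mathbb C\setminus E$ is connected, the spectrum of $A$ outside $E^s$ consists of finitely many eigenvalues of finite algebraic multiplicity (Conway, 1990, Chapter XI). The Riesz decomposition gives a real closed $A$-invariant subspace $H_1$, of finite codimension $q$, such that $A_1=A|_{H_1}$ has spectrum in $E^s$.

On the $j$th Wiener chaos, $P$ acts as the $j$th symmetric tensor power of $A$ (Janson, 1997, Chapter 4). Its restriction $P_1$ to centered $\sigma(H_1)$-measurable functions is therefore the direct sum, over $j\ge1$, of the symmetric tensor powers of $A_1$. The spectrum of a tensor product is the product of the spectra (Brown and Pearcy, 1966), so each summand has spectrum in $O$. Choose $k$ with $\|A^k\|<1$. The sum over $j>J$ has spectral radius at most $\|A^k\|^{J/k}$, which is arbitrarily small for large $J$. As $0\in O$, the spectrum of $P_1$ lies in $O$, and (6) applies to $P_1$.

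Let $Z_k\in\mathbb R^q$ be an orthonormal basis of $H_1^\perp$ evaluated at $X_k$. Let $\mathcal F_k$ be generated by $X_0$ and the variables $\xi(X_k)$, $\xi\in H_1$. Given $\mathcal F_k$, the vector $Z_k$ has law $\mathcal N(\mu_k,I-V_k)$, where $\mu_k\sim\mathcal N(0,V_k)$.

Put $a_k=\|A^k\|$. For $\xi\in H$ and $\xi_1\in H_1$, the variable $\xi(X_0)+\xi_1(X_k)$ has variance at least $(1-a_k^2)\|\xi\|^2$. Its covariance with a unit combination of the entries of $Z_k$ is at most $a_k\|\xi\|$ in absolute value. Hence $\|V_k\|\le a_k^2/(1-a_k^2)\to0$.

Let $L_k$ be the ratio of the $\mathcal N(0,I)$ density to the $\mathcal N(\mu_k,I-V_k)$ density, evaluated at $Z_k$. If $q=0$, put $L_k=1$. Its logarithm is a polynomial of degree two in $2q$ independent standard normal variables, with coefficients tending to zero. Thus $\mathbb EL_k^2\le2$ for all $k\ge k_0$, for some $k_0$. By construction,
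$$\mathbb E(L_k\mid\mathcal F_k)=1,\qquad \mathbb E\big(L_k\mathbf m(X_k)\mid\mathcal F_k\big)=\mathbf m^{(1)}(X_k),$$
where $\mathbf m^{(1)}=\mathbb E(\mathbf m\mid\sigma(H_1))$.

For $k\ge k_0$, insert the weights $L_k(X_t,X_{t+k})$ in the sum in (2). The quantity now estimated is
$$\Pi^k\Gamma+\big(\langle P_1^k(m^{(1)}_i-\mathbb Em_i),\,m_j\rangle\big)_{i,j}.$$
By (6) and Lemma 3, the filter $z^{k_0}h$ satisfies (8) for these weighted autocovariances. It also satisfies the last bound in (5), since $0\notin D$. ∎

### 5.2. Proof of Theorem 1(ii) and (iii)

We first define a family $\mathcal K$ of autocorrelation sequences, indexed by $k\ge0$.

- In cases (1) and (3), $\mathcal K$ consists of the sequences $(\lambda^k)$, $\lambda\in S_0$, with $0^0=1$. Here $S_0=S$ in case (1), and $S_0$ is the set of finite products of points of $E$ in case (3).
- In case (2), $\mathcal K$ consists of $\gamma^{(0)}(k)=\mathbf 1_{k=0}$ and of $\gamma^{(l)}(k)=\mathbf 1_{k=0}+\frac12r^l\mathbf 1_{k=l}$ for $l\ge1$.

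**Lemma 4.** *Let $w\in[0,1]$ and $r_0<1$. Let $s_k=\int z^kd\tau(z)$, where $\tau$ is a complex measure of total variation at most $C$ on $\{|z|\le r_0,\ \omega_S(z)\le w\}$. There are finitely many $\gamma_j\in\mathcal K$ and $a_j\in\mathbb C$ such that*
$$\sum_j|a_j|\le\ell_TT^{w/2},\qquad \sum_{k<T}\Big|s_k-\sum_ja_j\gamma_j(k)\Big|^2\le CT^{w-1}.$$

*Proof.* In case (2), $|s_k|\le\min(r_0,r^{1-w})^k$. Put $n=\lfloor\log T/(2\log(1/r))\rfloor$. Represent $s_k\mathbf 1_{k\le n}$ exactly, using $\mathbf 1_{k=l}=2r^{-l}(\gamma^{(l)}-\gamma^{(0)})(k)$ for $l\ge1$. The moduli of the coefficients sum to at most $C(n+1)r^{-nw}\le\ell_TT^{w/2}$. The squared remainder is at most $Cr^{2(1-w)(n+1)}\le CT^{w-1}$.

In the other cases, let $f\ne0$ be a complex polynomial, and put $N_f=\sup_S|f|+T^{-1/2}\|f\|_2$. Let $U$ be the Poisson integral of $\log^+(|f|/\|f\|_2)$. Since $\log^+x\le x$, we have $0\le U(z)\le2/(1-|z|)$.

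The subharmonic function $\log(|f|/N_f)-U$ is at most $0$ on $S$, and at most $\frac12\log T$ on the circle. By the two-constants theorem (Ransford, 1995, Theorem 4.3.7), it is at most $\frac12\omega_S(z)\log T$ at each $z\in\mathbb D$. Consequently,
$$\Big|\sum_kf_ks_k\Big|=\Big|\int f\,d\tau\Big|\le CT^{w/2}\sup_{S_0}|f|+CT^{(w-1)/2}\|f\|_2 .$$

By the separation theorem in $\mathbb C^T$, the vector $(s_k)_{k<T}$ lies in the sum of two sets. The first is $CT^{w/2}$ times the closed absolutely convex hull of $\mathcal K$. The second is the Euclidean ball of radius $CT^{(w-1)/2}$. After doubling this radius, a finite combination suffices. ∎

*Step 1: two nearly identical Gaussian processes.* Choose an eigenvalue $\rho$ of $\Pi_0$ with $\omega_S(\rho)=\omega$. Choose an eigenvector $v$, scaled so that $\mathrm{Re}(vv')\ne0$. Put
$$w=\min(1,\omega+\epsilon/2),\qquad \Delta=T^{-w/2-\epsilon/2}.$$

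For the bound on $\Gamma$, let $\theta_1=(\Pi_0,\Gamma_0+\Delta\,\mathrm{Re}(vv'))$. The error autocovariances under $\theta_1$ and $\theta_0$ differ by
$$\Delta\,\mathrm{Re}(s_kvv'),\qquad k\ge0, \tag{9}$$
with $s_k=\rho^k$.

For the bound on $\Pi$, the matrix $\Gamma_0^{-1/2}\Pi_0\Gamma_0^{1/2}$ is symmetric. So $\rho$ is real, and we may take $v$ real with $v'\Gamma_0^{-1}v=1$. Let $\theta_1=(\Pi_0+\Delta vv'\Gamma_0^{-1},\Gamma_0)$. Then (9) holds with
$$s_k=\frac{(\rho+\Delta)^k-\rho^k}{\Delta}=\frac1{2\pi i}\oint\frac{z^k\,dz}{(z-\rho)(z-\rho-\Delta)} .$$
The integral is over a small fixed circle around $\rho$ on which $\omega_S\le w$. Such a circle exists because $\rho\notin S$.

In both cases $\theta_1\in\Theta$, and Lemma 4 applies. Write the real symmetric matrix $\Delta\,\mathrm{Re}(a_jvv')$ as $B_j^0-B_j^1$, the difference of its positive and negative parts. For $i=0,1$, put
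$$\mathbf V^i_t=\sum_j(B^i_j)^{1/2}\boldsymbol\xi_{j,t},$$
where all coordinates of all the $\boldsymbol\xi_j$ are independent centered Gaussian processes, those of $\boldsymbol\xi_j$ having autocovariance $\gamma_j$. Since $\mathbb E|\mathbf V_t^i|^2\le\ell_TT^{-\epsilon/2}$,
$$\mathbb P\Big(\max_{t\le T}|\mathbf V^i_t|\ge T^{-\epsilon/5}\Big)\to0. \tag{10}$$

Let $\mathbb Q_i$ be the law of $(\mathbf V^i_t+\mathbf u_t)_{t\le T}$, with $\mathbf u$ independent of $\mathbf V^i$ and having parameter $\theta_i$. By (9) and Lemma 4, the two covariance matrices differ by at most $CT\Delta^2T^{w-1}=CT^{-\epsilon}$ in squared Frobenius norm. Both are bounded below by $C^{-1}I$, because the spectral density of $\mathbf u$ is. The Gaussian formula for the Kullback–Leibler divergence and Pinsker's inequality give $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to0$.

We now construct, for $i=0,1$, a prior on $\mathbf m$ and, in cases (1) and (2), on the law of the curves. Under this prior and $\theta_i$, the law of the data will be within $o(1)$ in total variation of $\Lambda\otimes\mathbb Q_i$, where $\Lambda$ is a law for $(X_t)_{t\le T}$ that does not depend on $i$. The two target values differ by a multiple of $\Delta\ge T^{-\omega/2-3\epsilon/4}$. Le Cam's two-point argument then gives the result.

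*Step 2: cases (1) and (2).* Put $a=T^{-\epsilon/5}$ and $\mathcal G=\{g\in T^{-2}\mathbb Z^d:|g|\le a\}$. For $|x|\le a$, let $[x]\in\mathcal G$ be obtained by rounding each coordinate toward zero. For other $x$, put $[x]=0$.

By **H2**, there is a set $\mathcal X\subset\mathcal C$ of $|\mathcal G|T^3$ points at mutual distance at least $s=(4a)^{1/\beta}$. Let $U_t$ be i.i.d. uniform on $\{1,\dots,T^3\}$, independent of everything else. For a bijection $\sigma:\mathcal G\times\{1,\dots,T^3\}\to\mathcal X$, define
$$X_t=\sigma([\mathbf V_t^i],U_t),\qquad \mathbf m(x)=\sum_{g,n}g\,\Big(1-\frac{2d_{\mathcal C}(x,\sigma(g,n))}{s}\Big)_+ .$$
At most one term is nonzero at any $x$. Hence $|\mathbf m|\le a$ and $\mathbf m(X_t)=[\mathbf V^i_t]$. Moreover,
$$|\mathbf m(x)-\mathbf m(y)|\le4a\min\{1,d_{\mathcal C}(x,y)/s\}\le d_{\mathcal C}(x,y)^\beta .$$

In case (1), these curves are driven by $(U_t)$ together with independent Gaussian AR(1) chains whose coefficients lie in $S$. This chain is reversible. It has an orthonormal eigenbasis in $L^2_0$, with eigenvalues equal to zero or to finite products of the coefficients. Its spectrum therefore lies in $S$.

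In case (2), consider the chain in $\mathbb R^{l+1}$ given by
$$y_{t+1,0}=n_{t+1,0},\qquad y_{t+1,k}=ry_{t,k-1}+\sqrt{1-r^2}\,n_{t+1,k},\quad 1\le k\le l,$$
with i.i.d. standard normal $n_{t,k}$. The process $y_{t,0}$ has autocovariance $\gamma^{(0)}$, and for $l\ge1$ the process $(y_{t,0}+y_{t,l})/\sqrt2$ has autocovariance $\gamma^{(l)}$. The stationary law is standard normal and the autoregression matrix has norm at most $r$. Thus $\|P\|\le r$ on $L_0^2$. This bound is preserved under independent products, including the product with $(U_t)$, so $\alpha(k)\le r^k$.

Now draw $\sigma$ uniformly at random. With probability at least $1-1/T$, the variables $U_1,\dots,U_T$ are distinct. On that event, $(X_t)_{t\le T}$ is a uniform tuple of distinct points of $\mathcal X$, independent of $(\mathbf V^i,\mathbf u)$. Call its law $\Lambda$.

Outside the event in (10), rounding shifts the conditional mean of the responses by at most $CT^{-3/2}$ in Euclidean norm. As the covariance of the Gaussian errors is bounded below, this costs $o(1)$ in total variation. This proves (ii) and (iii) in cases (1) and (2).

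*Step 3: case (3).* Fix $T$. Since $E$ is real, every $\lambda\in E$ is a boundary point of the essential spectrum. There are therefore unit vectors $\xi_n$, tending weakly to zero, with $(A-\lambda)\xi_n\to0$ (Conway, 1990, Chapter XI). By taking real or imaginary parts and normalizing, we may assume that they are real.

Let $\lambda=\lambda_1\cdots\lambda_q$ with each $\lambda_l\in E$, and fix $N$. Recall that
$$\mathrm{Cov}\big(\xi(X_{t+k}),\tilde\xi(X_t)\big)=\langle A^k\xi,\tilde\xi\rangle .$$
Choose vectors $\xi_{n,l}$, for $n\le N$ and $l\le q$, one after another and far out in the sequence associated with $\lambda_l$. The covariance of $(\xi_{n,l}(X_t))_{n,l,\,t\le T}$ is then as close as we wish to that of $Nq$ independent unit-variance AR(1) processes with coefficients $\lambda_l$.

Put $\phi_n=\prod_l\xi_{n,l}$. By the law of large numbers for the limiting processes, for any $s>0$ we can choose first $N$ and then the vectors so that
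$$\mathbb P\Big(\max_{t,t'\le T}\Big|\frac1N\sum_{n\le N}\phi_n(X_t)\phi_n(X_{t'})-\lambda^{|t-t'|}\Big|\ge s\Big)\le s .$$

Do this for each $\gamma_j$, with a common $N$, to obtain functions $\phi_{j,n}$. With independent $\mathbf g_{j,n}\sim\mathcal N(0,I_d)$, put
$$\mathbf m^*=N^{-1/2}\sum_{j,n}(B_j^i)^{1/2}\mathbf g_{j,n}\phi_{j,n},\qquad \mathbf m=\mathbf m^*\mathbf 1_{\{|\mathbf m^*|\le1\}} .$$

Given the curves, $(\mathbf m^*(X_t))_{t\le T}$ is centered Gaussian. As $s\to0$, its conditional covariance converges in probability to that of $\mathbf V^i$. The errors are nondegenerate, so the law of $(X_t,\mathbf m^*(X_t)+\mathbf u_t)_{t\le T}$ converges in total variation to $\Lambda\otimes\mathbb Q_i$, where $\Lambda$ is now the given law of the curves.

The probability that truncation affects a sample point has upper limit at most $\mathbb P(\max_t|\mathbf V_t^i|\ge1)$, which is $o(1)$ by (10). Taking $s=s(T)$ small enough completes the proof. ∎

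### 5.3. Proof of Theorem 2

Planar Brownian motion almost surely misses a countable set that does not contain its starting point, so $\omega=1$ in case (b). Let $h$ and $D$ come from Lemma 1, and $\mathcal V$ from Lemma 2. Choose $\delta\le\epsilon/13$ so that every pair within $5\delta$ of $\theta_0$ has its first entry in $\mathcal V$ and a second entry with uniformly bounded inverse. Let $\Theta$ be a sufficiently small neighborhood of $\theta_0$, of radius at most $\delta$. We work on the event $\mathcal E\cap\{\|\check\theta-\theta\|\le\delta\}$.

*Step 1: the true parameter is admissible, with cost at most $2\delta$.* In case (a), take $p=1$, and let $\nu$ be the matrix spectral measure of $\mathbf m^\circ$. It is supported in $S$, and $G_m(k)=\int\lambda^kd\nu$.

In case (b), let $h^*$ be the filter of Lemma 1 with $\delta$ in place of $\epsilon$. Take $p=h^*/\log T$ and $\nu=0$. Then (4) follows from (7). For $\Theta$ small enough, (5) and Lemma 2 give $\|p(\Pi)^{-1}\|\le\ell_TT^{\delta/2}\le T^\delta$.

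The selected triple $(\widehat\Pi,\widehat\Gamma,p)$ therefore has cost at most $3\delta$. It follows that
$$\|\widehat\theta-\theta_0\|\le5\delta,\qquad \|p(\widehat\Pi)^{-1}\|\le T^{3\delta}.$$
From now on, $p$ and $\nu$ refer to the selected triple.

*Step 2: filtering out the fitted measure.* Let $f$ have degree at most $4d$, with $\|f\|_1\le C$. Then $\deg(hf)\le K$. Evaluate $\widehat G[phf]$ once by (4), and once by $\mathcal E$ and (7). This gives
$$\Big\|(phf)(\Pi)\Gamma-(phf)(\widehat\Pi)\widehat\Gamma-\int hf\,d\nu\Big\|\le\ell_TT^{-1/2}. \tag{11}$$

Let $\widehat\chi$ be the characteristic polynomial of $\widehat\Pi$. Factor that of $\Pi$ as $\chi_1\chi_2$, where $\chi_1$ collects the roots within $1/(2\log T)$ of an eigenvalue of $\widehat\Pi$. Both factors are real and monic.

Take $f=(\chi_1\chi_2\widehat\chi)^2$ in (11). The first two terms vanish by the Cayley–Hamilton theorem. On the support of $\nu$ we have $|\chi_1\widehat\chi|\ge(2\log T)^{-2d}$ and $h\ge0$. Since $\nu$ is positive semidefinite, we obtain
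$$\Big\|\int\lambda^jh\chi_2^2\,d\nu\Big\|\le\Big\|\int h\chi_2^2\,d\nu\Big\|\le\ell_TT^{-1/2},\qquad j=0,1. \tag{12}$$

*Step 3: the rate.* Put $q=p\chi_2^2$, $B_1=q(\Pi)\Gamma$ and $B_2=q(\widehat\Pi)\widehat\Gamma$. By (12), and by (11) with $f=z^j\chi_2^2$,
$$\|\Pi^jh(\Pi)B_1-\widehat\Pi^jh(\widehat\Pi)B_2\|\le\ell_TT^{-1/2},\qquad j=0,1 .$$

As $\|q\|_1\le C$, Cauchy's formula gives $\|B_2\|\le C$ and $\|q(\widehat\Pi)-q(\Pi)\|\le C\|\widehat\Pi-\Pi\|$. Also $|\det\chi_2(\widehat\Pi)|\ge(2\log T)^{-d^2}$, so Cramer's rule gives $\|q(\widehat\Pi)^{-1}\|\le\ell_TT^{3\delta}$. By Lemma 2 and (5),
$$\|\widehat\Pi-\Pi\|+\|B_1-B_2\|\le\ell_TT^{-\omega/2+\epsilon/2+3\delta}.$$
Finally,
$$\Gamma-\widehat\Gamma=q(\widehat\Pi)^{-1}\big\{B_1-B_2+(q(\widehat\Pi)-q(\Pi))\Gamma\big\}.$$
Hence $\|\widehat\theta-\theta\|\le\ell_TT^{-\omega/2+\epsilon/2+6\delta}\le T^{-\omega/2+\epsilon}$. Together with Lemma 3, this proves the first assertion. In case (a), the constants depend on the chain only through $S$.

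*Step 4: consistency of $\check\theta$.* Averaging within cells is an orthogonal projection of $\mathbb R^{dT}$. It depends only on the curves and has rank at most $d\sqrt T$. Since the spectral density of $\mathbf u$ is bounded, the residuals $\check{\mathbf u}_t$ satisfy
$$\frac1T\sum_{t=1}^T\mathbb E|\check{\mathbf u}_t-\mathbf u_t|^2\le\mathbb E\big|\mathbf m(X_1)-\mathbb E(\mathbf m\mid\mathcal P_T)(X_1)\big|^2+CT^{-1/2}.$$
For a fixed law and a fixed $\mathbf m$, the right side tends to zero by martingale convergence. The ergodic theorem for $\mathbf u$ and the Cauchy–Schwarz inequality then show that $\check\theta\to\theta_0$ in probability. The last assertion of the theorem follows. ∎

## References

Aneiros-Pérez, G., Vieu, P., 2008. Nonparametric time series prediction: a semi-functional partial linear modeling. J. Multivariate Anal. 99, 834–857.

Berg, S., Song, H., 2023. Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. Ann. Statist. 51, 2440–2470.

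Bosq, D., 2000. Linear Processes in Function Spaces. Springer.

Brown, A., Pearcy, C., 1966. Spectra of tensor products of operators. Proc. Amer. Math. Soc. 17, 162–166.

Conway, J.B., 1990. A Course in Functional Analysis. 2nd ed., Springer.

Dabo-Niang, S., Guillas, S., 2010. Functional semiparametric partially linear model with autoregressive errors. J. Multivariate Anal. 101, 307–315.

Dabo-Niang, S., Guillas, S., Ternynck, C., 2016. Efficiency in multivariate functional nonparametric models with autoregressive errors. J. Multivariate Anal. 147, 168–182.

de Castro, Y., Gamboa, F., 2012. Exact reconstruction using Beurling minimal extrapolation. J. Math. Anal. Appl. 395, 336–354.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.

Ferraty, F., Vieu, P., 2006. Nonparametric Functional Data Analysis: Theory and Practice. Springer.

Hall, P., Van Keilegom, I., 2003. Using difference-based methods for inference in nonparametric regression with time series errors. J. R. Stat. Soc. Ser. B 65, 443–456.

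Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.

Khismatullina, M., Vogt, M., 2020. Multiscale inference and long-run variance estimation in non-parametric regression with time series errors. J. R. Stat. Soc. Ser. B 82, 5–37.

Lu, J., 2026. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Mas, A., 2012. Lower bound in regression for functional data by representation of small ball probabilities. Electron. J. Stat. 6, 1745–1778.

Masry, E., 2005. Nonparametric regression estimation for dependent functional data: asymptotic normality. Stochastic Process. Appl. 115, 155–177.

Polyanskiy, Y., Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T., 1995. Potential Theory in the Complex Plane. Cambridge University Press.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. Electron. J. Stat. 3, 1305–1321.

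Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.

Söderström, T., Stoica, P., 1983. Instrumental Variable Methods for System Identification. Springer.

Trefethen, L.N., 2020. Quantifying the ill-conditioning of analytic continuation. BIT Numer. Math. 60, 901–915.

Walker, A.M., 1960. Some consequences of superimposed error in time series analysis. Biometrika 47, 33–43.

Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.

Xiao, Z., Linton, O., Carroll, R., Mammen, E., 2003. More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. J. Amer. Statist. Assoc. 98, 980–992.
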